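# A Short Proof of the Random Weighting Approximation for Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_n(x)$ be a kernel estimator of a density $f$ at a fixed point $x$, based on $n$ independent observations, and let $\hat H_n(x)$ be the same estimator with Dirichlet $D(1,\dots,1)$ weights. Take the bandwidth $h_n=(\sqrt{\log n}/n)^{1/(1+\lambda)}$, where $0<\lambda\le1$. We give a short proof that the Kolmogorov distance between the conditional law of $\sqrt{nh_n}(\hat H_n(x)-f_n(x))$ and the law of $\sqrt{nh_n}(f_n(x)-f(x))$ is almost surely $o\big(\sqrt{\log n/(nh_n)}\big)$. The density is assumed bounded, and positive and differentiable at $x$. The kernel is assumed bounded, with integral one and first moment zero. The result contains the theorem of Gao and Zhong, and follows by applying one inequality for independent sums twice.

**Keywords:** random weighting, Bayesian bootstrap, kernel density estimation, Berry–Esseen inequality.

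## 1. Introduction

Random weighting [1], like the Bayesian bootstrap [2], estimates the distribution of a statistic by giving the observations random weights. Gao and Zhong [3] applied it to kernel density estimation and stated an almost sure rate for the approximation. Theirs is the only proof of that theorem known to us. It passes through two intermediate normal variances, one of them random, and estimates four error terms. It uses a law of large numbers for weighted means, two quoted lemmas, and Bernstein's inequality applied to sums containing the dependent weights. It also has a gap. The rates in its equations (10) and (11) are inferred from convergence in probability, and the second rate fails for the uniform kernel (Remark 2).

The proof below compares both distributions with one fixed normal law, by the same inequality. An exact identity removes the dependence among the weights, so no limit theorem or concentration bound for Dirichlet sums is needed. Beyond elementary analysis and probability, we quote only the classical Berry–Esseen inequality for independent summands and the representation of the weights by exponential variables. The argument also needs fewer assumptions than [3] and removes the auxiliary factor $M_n$ from the rate.

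The individual devices are known. Comparing a resampling law with a sampling law through the Berry–Esseen inequality goes back to Singh [4]. Clearing the denominator of the weights, and cutting the range at order $n^{1/4}$, occur in work on Edgeworth expansions for randomly weighted means: see Zhou [5, (2.7) and (3.24)], who builds on Tu and Zheng [6]. An exponential bound followed by the Borel–Cantelli lemma is used for the variance in [3] as well. The subsequence step in Lemma 2 is a standard device from laws of the iterated logarithm; for such laws in density estimation, see Hall [7].

## 2. Theorem

Let $X_1,X_2,\dots$ be independent with density $f$. Let $(V_1,\dots,V_n)$ have the Dirichlet distribution $D(1,\dots,1)$ and be independent of the sample. For a Borel kernel $K$ and a fixed point $x$, put

$$
f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad
\hat H_n(x)=\frac1{h_n}\sum_{i=1}^nV_iK\Big(\frac{x-X_i}{h_n}\Big).
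$$

The two variables to be compared are

$$
T_n=\sqrt{nh_n}\,\big(f_n(x)-f(x)\big),\qquad T_n^*=\sqrt{nh_n}\,\big(\hat H_n(x)-f_n(x)\big).
$$

We write $P^*$ for probability conditional on the sample and $\Phi$ for the standard normal distribution function. Integrals are Lebesgue integrals, over $\mathbb R$ unless limits are shown.

**Theorem.** *Assume that*

*(a) $f$ is bounded, $f$ is differentiable at $x$, and $f(x)>0$;*

*(b) $K$ is bounded, $K(u)$ and $uK(u)$ are integrable, $\int K(u)\,du=1$ and $\int uK(u)\,du=0$.*

*For $0<\lambda\le1$ and $n\ge2$, let*

$$
h_n=\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac1{1+\lambda}},\qquad
r_n=\sqrt{\frac{\log n}{nh_n}}=\frac{(\log n)^{\frac{1+2\lambda}{4(1+\lambda)}}}{n^{\frac{\lambda}{2(1+\lambda)}}}.
$$

*Then*

$$
\sup_{z}\big|P^*\{T_n^*\le z\}-P\{T_n\le z\}\big|=o(r_n)\quad\text{a.s.}\tag{1}
$$

*More precisely, each of these distribution functions is uniformly within $o(r_n)$ of $\Phi(z/\sigma)$, the first almost surely, where $\sigma^2=f(x)\int K^2(u)\,du$.*

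This contains the theorem of [3]. The hypotheses there include (b), $f(x)\neq0$, the existence of $f''$, and a Lipschitz condition $|f(s)-f(t)|\le L|s-t|^\lambda$. The last condition forces $\lambda\le1$, since a density cannot be constant. It also gives $f(t)\le\int_t^{t+1}f+L\le1+L$, so (a) holds. The conclusion in [3] is (1) with $o(r_nM_n)$ on the right, where $M_n\le\log\log n$ is sufficiently large. It follows from (1) whether $M_n$ is a constant or tends to infinity.

## 3. Proof of Theorem

Write $h=h_n$, $r=r_n$ and $N=nh$. We have $h\le1$, $N\to\infty$, $r\to0$ and $Nh^\lambda=\sqrt{\log n}$. Hence

$$
Nr^2=\log n,\qquad \sqrt N\,h\le\sqrt N\,h^\lambda=r,\qquad h=o(r),\qquad n^{-1/2}\le N^{-1/2}=o(r).\tag{2}
$$

The Berry–Esseen inequality ([8, Ch. XVI, Sec. 5] or [9, Theorem 0.1]) states the following. If $T=\sum_i\eta_i$ is a finite sum of independent variables, and $T$ has mean $\mu$ and variance $v>0$, then

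$$
\sup_z\Big|P\{T\le z\}-\Phi\Big(\frac{z-\mu}{\sqrt v}\Big)\Big|\le Cv^{-3/2}\sum_iE|\eta_i-E\eta_i|^3,\tag{3}
$$

where $C$ is an absolute constant.

**Lemma 1.** *Let $T=\sum_i\eta_i$ be a finite sum of independent variables, with mean $\mu$ and finite variance $v$. Suppose that $\beta\ge0$ and $E|\eta_i-E\eta_i|^3\le\beta\operatorname{Var}\eta_i$ for all $i$. Then*

$$
\sup_z|P\{T\le z\}-\Phi(z/\sigma)|\le C_\sigma\big(\beta+|\mu|+|v-\sigma^2|\big),
$$

*where $C_\sigma$ depends only on $\sigma>0$.*

**Proof.** Taking $C_\sigma\ge2/\sigma^2$ disposes of the case $v<\sigma^2/2$. For $v\ge\sigma^2/2$, the right side of (3) is at most $\sqrt2\,C\beta/\sigma$. In this range the derivatives of $\Phi((z-\mu)/\sqrt v)$ in $\mu$ and $v$ are bounded in terms of $\sigma$ alone, because $\Phi'(t)$ and $t\Phi'(t)$ are bounded. Now apply the mean value theorem between $(\mu,v)$ and $(0,\sigma^2)$. ∎

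**Lemma 2.** *Let $g$ be a bounded, square integrable Borel function, and put $g_n(y)=g((x-y)/h_n)$. Then*

$$
S_n:=\sum_{i=1}^n\big(g_n(X_i)-Eg_n(X_i)\big)=o(Nr)\quad\text{a.s.}
$$

**Proof.** Fix $\varepsilon,\theta>0$, and let $S$ be a sum of independent centered variables bounded by $4\|g\|_\infty$. Since $r\to0$ and $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\pm\theta rS}\le\exp(\theta^2r^2\operatorname{Var}S)$ for large $n$. Markov's inequality and $Nr^2=\log n$ give

$$
P\{|S|>\varepsilon Nr\}\le2n^{-\theta\varepsilon+\theta^2\operatorname{Var}(S)/N}.\tag{4}
$$

Take $A>\|f\|_\infty\int g^2$, so that $\operatorname{Var}S_n\le AN$. For $S=S_n$ and $\theta=\varepsilon/(2A)$, the bound (4) is at most $2n^{-\varepsilon^2/(4A)}$. This is summable over the $p$-th powers, for a fixed integer $p>4A/\varepsilon^2$.

For general $n$, let $m$ be the largest $p$-th power not exceeding $n$. Then $m/n\to1$ and $h_n/h_m\to1$. Separating the indices $i\le m$ from the others,

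$$
\frac{\operatorname{Var}(S_n-S_m)}N\le\|f\|_\infty\Big[\int\big(g(u)-g(uh_n/h_m)\big)^2du+\Big(1-\frac mn\Big)\int g^2\Big]\to0,
$$

because dilation is continuous in $L^2$. So for $S=S_n-S_m$ and $\theta=3/\varepsilon$, the bound (4) is eventually at most $2n^{-2}$.

By the Borel–Cantelli lemma, almost surely $|S_n|\le\varepsilon mh_mr_m+\varepsilon Nr\le3\varepsilon Nr$ for all large $n$. Let $\varepsilon\to0$ along a sequence. ∎

**Proof of Theorem.** Put $Y_i=K((x-X_i)/h)$ and $\bar Y=n^{-1}\sum_iY_i=hf_n(x)$. By (a), the quotient $(f(x+t)-f(x))/t$ is bounded over all $t\ne0$. Dominated convergence therefore gives, for $j=1,2$,

$$
h^{-1}EY_1^j=\int K^j(u)f(x-hu)\,du=f(x)\int K^j(u)\,du-hf'(x)\int uK^j(u)\,du+o(h).
$$

In particular,

$$
Ef_n(x)=f(x)+o(h),\qquad h^{-1}EY_1^2=\sigma^2+O(h).\tag{5}
$$

*The sampling distribution.* The variable $T_n=\sum_i(Y_i-hf(x))/\sqrt N$ is a sum of independent terms. By (5) and (2),

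$$
ET_n=o(\sqrt N\,h)=o(r),\qquad \operatorname{Var}T_n=h^{-1}EY_1^2-h\,(Ef_n(x))^2=\sigma^2+o(r).
$$

Lemma 1, with $\beta=2\|K\|_\infty/\sqrt N=o(r)$, yields

$$
\sup_z|P\{T_n\le z\}-\Phi(z/\sigma)|=o(r).\tag{6}
$$

*The random weighting distribution.* Lemma 2 for $g=K$ and $g=K^2$, together with (5) and (2), shows that almost surely

$$
s_n^2:=\frac1N\sum_i(Y_i-\bar Y)^2=\frac1N\sum_iY_i^2-hf_n(x)^2=\sigma^2+o(r).\tag{7}
$$

Fix a sample sequence for which (7) holds. We may take $V_i=\xi_i/(\xi_1+\dots+\xi_n)$, where the $\xi_i$ are independent standard exponential variables, independent of the sample [8, Ch. III, Sec. 3]. They satisfy $E\xi_i=\operatorname{Var}\xi_i=1$ and $E|\xi_i-1|^3=12/e-2<3$.

For a given $z$, set

$$
c_i=\frac{Y_i-\bar Y}{\sqrt N}-\frac zn .
$$

Then $T_n^*-z=n\sum_ic_iV_i$ and $\sum_ic_i=-z$. Clearing the positive denominator of the $V_i$ gives the identity

$$
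\{T_n^*\le z\}=\Big\{\sum_ic_i\xi_i\le0\Big\}=\Big\{\sum_ic_i(\xi_i-1)\le z\Big\}.\tag{8}
$$

Under $P^*$, the last sum has independent centered terms. Uniformly for $|z|\le n^{1/4}$, its variance is

$$
\sum_ic_i^2=s_n^2+z^2/n=\sigma^2+o(r),
$$

and we may take $\beta=3\max_i|c_i|=O(N^{-1/2})=o(r)$ in Lemma 1. Applying the lemma to this sum and evaluating at the point $z$, we obtain

$$
\sup_{|z|\le n^{1/4}}|P^*\{T_n^*\le z\}-\Phi(z/\sigma)|=o(r).\tag{9}
$$

Both functions in (9) are distribution functions. By monotonicity, extending the supremum to all $z$ adds at most $\Phi(-n^{1/4}/\sigma)\le\sigma^2n^{-1/2}=o(r)$. Together with (6), this proves the theorem. ∎

**Remark 1.** If $M_n$ in [3] is understood to tend to infinity, the subsequence step of Lemma 2 can be omitted. Choose one $\varepsilon$ with $\varepsilon^2>4A$. Then $2n^{-\varepsilon^2/(4A)}$ is summable over all $n$, so $S_n=O(Nr)$ almost surely. The rest of the proof gives (1) with $O(r_n)=o(r_nM_n)$ on the right.

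**Remark 2.** Let $K$ be the indicator of $[-\frac12,\frac12]$. Then $\sum_iY_i$ is integer valued with variance $O(N)$. By Chebyshev's inequality, for large $n$ it has an atom of mass at least $cN^{-1/2}$, with $c>0$ fixed. The distribution function of $T_n$ is therefore at distance at least $\frac c2N^{-1/2}$ from every continuous distribution function. This rules out the normal approximation with error $o(N^{-1/2})$ asserted in [3, (11)].

The conditional law of $T_n^*$ is continuous whenever $s_n^2>0$. By (7), the same lower bound thus holds for the left side of (1), almost surely for large $n$. So the rate $r_n$ is optimal up to a factor $\sqrt{\log n}$ over the kernels allowed by (b).

## 4. Conclusions

The theorem of Gao and Zhong holds without the factor $M_n$, under conditions (a) and (b) alone. By (8), both the sampling probability and the random weighting probability concern sums of independent variables. The only almost sure fact required about the sample is the variance estimate (7), which does not involve the weights.
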